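# SHARP RELAXATION THRESHOLDS FOR SELF-ADAPTIVE MULTI-STEP INERTIAL ALGORITHMS FOR BILEVEL EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a self-adaptive extragradient method with time-dependent $m$-step inertia for solvable bilevel equilibrium problems. The upper-level bifunction is strongly monotone and has subgradients of linear growth. The lower-level bifunction is of Lipschitz type, pseudomonotone with respect to the solution, and either monotone or weakly upper semicontinuous in its first variable. We consider bounded inertial coefficients with exponentially stable free motion and uniformly positive gains, and attach to them a critical relaxation parameter given by a Rayleigh quotient. Below this value the iterates converge strongly for all admissible control sequences. Above it, under a nondegeneracy condition that nonnegative coefficients satisfy, they are unbounded for some problem and some admissible control sequences. For a single extrapolation whose coefficients vary arbitrarily in intervals $[0,\vartheta_i]$, with $0<\sum_i\vartheta_i<1$, we compute the worst-case threshold in closed form. We prove convergence at this threshold and give a planar pseudomonotone counterexample beyond it. The case $m=1$ contains a theorem of Ayuba, Mbah, Ogbuisi and Akuchu, which requires nondecreasing inertia below $1/3$ and relaxation at most $1/2$.

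**Keywords.** Bilevel equilibrium problem; Multi-step inertia; Relaxation; Strong convergence; Sharp threshold.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f_1,f_2:H\times H\to\mathbb R$ vanish on the diagonal. The equilibrium problem for $f_2$, in the sense of Blum and Oettli [5], is:

$$\text{Find } x^*\in C \text{ such that } f_2(x^*,y)\ge0\quad\forall y\in C. \tag{1.1}$$

Writing $\Gamma$ for its solution set, we consider the bilevel equilibrium problem (BEP):

$$\text{Find } \bar x\in\Gamma \text{ such that } f_1(\bar x,y)\ge0\quad\forall y\in\Gamma. \tag{1.2}$$

Moudafi [16] solved monotone problems of this form by a weakly convergent proximal method. Yuying et al. [19] obtained strong convergence with extragradient steps, using either known Lipschitz-type constants or a line search. Jolaoso et al. [11] added self-adaptive step sizes and inertia. Their inertial term is truncated on-line, so that it is asymptotically smaller than the upper-level step.

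Ayuba et al. [3] dispensed with this truncation by using the extrapolation of Shehu et al. [17]; see Maingé [14] for an earlier combination of inertia and regularization. Their method has the following form.

**Algorithm 1.1.** Given $x_{k-1}$ and $x_k$, put
$$u_k=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1}).$$
Obtain $z_k$ from $u_k$ by a self-adaptive extragradient step for $f_2$ with parameter $\mu\in(0,1)$. Take a subgradient $w_k$ of $f_1(z_k,\cdot)$ at $z_k$, and set
$$x_{k+1}=(1-\tau)u_k+\tau(z_k-\alpha_k\gamma w_k).$$

Their main result [3, Theorem 3.6] gives strong convergence when $\tau\le1/2$ and $\{\vartheta_k\}$ is nondecreasing with supremum below $1/3$. It also assumes that $f_2$ is jointly weakly continuous and that the diagonal subdifferential of $f_1$ is Lipschitz.

Larger parameter regions are known for the weak convergence of single-level methods. Strict bounds of the form $\tau<c(1-\vartheta)^2/(1-\vartheta+2\vartheta^2)$ were shown to be sufficient by Attouch and Cabot [2], Boţ et al. [6] and Maulén et al. [15]. The conditions in [2] also allow nonmonotone inertia. The general multi-step results in [7, 9] assume the summability of a series involving the iterates. Iyiola and Shehu [10] avoid that assumption for two steps with constant coefficients.

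In this paper we determine how much relaxation is compatible with a given multi-step inertia in the bilevel method. Put
$$r=\sqrt{\frac{\mu}{2-\mu}},\qquad \kappa=\frac1{1+r}\in\Big(\frac12,1\Big). \tag{1.3}$$
Our contributions, under Conditions A and B of Section 3, are the following.

- Each admissible array of inertial coefficients has a number $\Lambda$, defined in (3.7), such that $\tau\Lambda<2\kappa$ implies strong convergence. The coefficients need not be monotone, convergent, periodic or nonnegative. If $\tau\Lambda>2\kappa$ and the first extrapolation coefficient stays away from $-1$, the method diverges for some problem and some admissible $\{\alpha_k\}$ (Theorem 3.8).
- Suppose that one extrapolation is used and that its $i$-th coefficient varies arbitrarily in $[0,\vartheta_i]$. Let $\Theta=\sum_i\vartheta_i\in(0,1)$ and $M=\sum_ii\vartheta_i$. Strong convergence is guaranteed for all such coefficients if and only if
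$$\tau\le\frac{2\kappa(1-\Theta)^2}{(1-\Theta)(1-2\Theta)+2M} \tag{1.4}$$
(Theorem 3.9). For $\tau=\kappa$ this reads $3\vartheta_1+5\vartheta_2+\dots+(2m+1)\vartheta_m\le1$, a multi-step analogue of the bound $1/3$ of Alvarez and Attouch [1].
- The convergence results need neither joint weak continuity of $f_2$, nor Lipschitz subgradients of $f_1$, nor an upper bound on $\gamma$. The bifunctions in the counterexamples satisfy all the stronger assumptions of [3].

For $m=1$, the weights $t_k$ used below are those of Attouch and Cabot [2]. Our Lyapunov functions are storage functions in the sense of Willems [18]. Related stability arguments for constant coefficients appear in [8, 12].

## 2. PRELIMINARIES

We write $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. Weak continuity properties are understood sequentially. The letters $K$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line. Fix an integer $m\ge1$. For a sequence $\{x_k\}$ put
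$$d_k=x_k-x_{k-1},\qquad \delta_k=\max_{1\le i\le m}\|d_{k+1-i}\|,\qquad D_k=\Big\|\sum_{i=0}^m(-1)^i\binom mi d_{k+1-i}\Big\|^2.$$
Thus $D_k$ is the squared norm of the $(m+1)$-th difference of $x_{k-m},\dots,x_{k+1}$.

**Lemma 2.1.** [4, Proposition 12.26] *Let $\phi:H\to\mathbb R$ be convex and lower semicontinuous, and let $y$ minimize $\phi+\frac12\|\cdot-u\|^2$ over $C$. Then $\phi(v)-\phi(y)\ge\langle u-y,v-y\rangle$ for all $v\in C$.*

The next lemma is a discrete inequality of Landau–Kolmogorov type.

**Lemma 2.2.** *For every $\epsilon>0$ there are $N$ and $K$ such that, for every sequence in $H$ and every $k$,*
$$\delta_k^2+\delta_{k+1}^2\le\epsilon\max_{k-m\le l\le k+N}\|x_l\|^2+K\sum_{l=k}^{k+N}D_l.$$

*Proof.* Take an integer $n\ge2$, and put $N=m(n-1)$, $J=[k-m,k+N]$ and $\Sigma=(\sum_{l=k}^{k+N}D_l)^{1/2}$. Let $Q$ be the $H$-valued polynomial of degree at most $m$ with $Q(l)=x_l$ for $k-m\le l\le k$. The sequence $x_l-Q(l)$ vanishes at these indices and has the same $(m+1)$-th differences as $x_l$. Hence $\|x_l-Q(l)\|\le K_n\Sigma$ for all integers $l\in J$.

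Lagrange interpolation at the nodes $k-m+jn$, $0\le j\le m$, bounds $\|Q'\|$ on $J$ by $C_m/n$ times the largest norm of $Q$ at these nodes, with $C_m$ depending only on $m$. Therefore, for $k-m<l\le k+1$,
$$\|d_l\|\le\frac{C_m}{n}\Big(\max_{j\in J}\|x_j\|+K_n\Sigma\Big)+2K_n\Sigma.$$
It remains to take $n$ large and to square. $\square$

**Lemma 2.3.** *Let $V_k,G_k,\omega_k,\eta_k\ge0$, with $\omega_k\to0$, $\sum\omega_k=\infty$ and $\sum\eta_k<\infty$. Suppose that*
$$1+V_{k+1}+G_k\le(1+o(1))(1+V_k), \tag{2.1}$$
*and that for every $\epsilon>0$ there are $N$ and $K$ such that, for all large $k$,*
$$V_{k+1}\le(1-\omega_k)V_k-G_k+(\epsilon\omega_k+\eta_k)(1+V_k)+K\omega_k\sum_{l=k}^{k+N}G_l. \tag{2.2}$$
*Then $V_k\to0$.*

*Proof.* Fix $\epsilon<1/2$ and the corresponding $N$ and $K$. Put
$$T_k=K\sum_{j=k-N}^{k-1}\omega_j\sum_{l=k}^{j+N}G_l,\qquad Y_k=1+V_k-T_k.$$
By (2.1), $G_l\le2(1+V_k)$ for $k\le l\le k+N$ and large $k$. So $Y_k/(1+V_k)\to1$. Moreover,
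$$T_{k+1}-T_k=K\omega_k\sum_{l=k}^{k+N}G_l-KG_k\sum_{j=k-N}^k\omega_j.$$
For large $k$ we have $K\sum_{j=k-N}^k\omega_j\le1$ and $Y_k\le1+V_k\le2Y_k$. Thus (2.2) gives
$$Y_{k+1}\le Y_k-\omega_k(Y_k-1)+2(\epsilon\omega_k+\eta_k)Y_k.$$
With $b=1/(1-2\epsilon)$ and $X_k=\max\{Y_k-b,0\}$, it follows that
$$X_{k+1}\le(1-\omega_k/b+2\eta_k)X_k+2b\eta_k.$$
Hence $\{X_k\}$ is bounded and convergent, and $\sum\omega_kX_k<\infty$. Its limit is therefore $0$, and $\limsup V_k\le b-1$. Now let $\epsilon\to0$. $\square$

## 3. MAIN RESULTS

The bifunctions are subject to the following assumptions.

**Conditions A**

- **A1** $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are convex and lower semicontinuous for each $x\in H$. Being finite, they are then subdifferentiable.
- **A2** There is $\beta>0$ with $f_1(x,y)+f_1(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$.
- **A3** There is $L_0$ with $\|w\|\le L_0(1+\|x\|)$ for all $x\in H$ and $w\in\partial_2f_1(x,x)$.
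- **A4** Problem (1.2) has a solution $\bar x$, which is unique by A2, and $f_2(x,\bar x)\le0$ for all $x\in C$.
- **A5** There are $L_1,L_2>0$ with $f_2(x,y)+f_2(y,z)\ge f_2(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$ for all $x,y,z\in H$.
- **A6** Either $f_2(\cdot,y)$ is weakly upper semicontinuous on $C$ for each $y\in C$, or $f_2(x,y)+f_2(y,x)\le0$ for all $x,y\in C$.

The inertia is described by real arrays $a_{k,i}$ and $b_{k,i}$, where $k\ge1$ and $1\le i\le m$. For any sequence $\{x_k\}_{k\ge1-m}$ in $H$ or in $\mathbb R$, put
$$\hat u_k=x_k+\sum_{i=1}^ma_{k,i}d_{k+1-i},\qquad \xi_k=d_{k+1}-\sum_{i=1}^mb_{k,i}d_{k+1-i}. \tag{3.1}$$
We call $\xi_k$ the *input* at time $k$. A sequence is determined by its initial points $x_{1-m},\dots,x_1$ and its inputs. Fix $\tau>0$.

**Conditions B**

- **(B1)** $\alpha_k\in(0,1)$, $\tau_k\in(0,\tau]$, $\alpha_k\to0$ and $\sum\tau_k\alpha_k=\infty$.
- **(B2)** $\sigma_k\in[0,1)$ and $\sigma_k/(\tau_k\alpha_k)\to0$.
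- **(B3)** The arrays are bounded, and the free motion is exponentially stable. That is, there are $K_0$ and $q\in(0,1)$ such that, whenever $\xi_l=0$ for all $l\ge k$, we have $\delta_l\le K_0q^{l-k}\delta_k$ for all $l\ge k$.
- **(B4)** $\inf_kt_k>0$. Here the *gain* $t_k$ is the limit of the real sequence with zero initial points whose only nonzero input is $\xi_k=1$.

For bounded arrays, (B3) holds when $\sup_k\sum_i|b_{k,i}|<1$. In that case (B4) holds if the $b_{k,i}$ are nonnegative, since then $t_k\ge1$. It also holds if $b_{k,i}=b_i$ for all $k$, since then $t_k=1/(1-\sum_ib_i)$.

**Algorithm 3.1.** *Initialization:* Choose $\mu\in(0,1)$, $\gamma>0$, $\lambda_1>0$, a summable sequence $\psi_k\ge0$, and $x_{1-m},\dots,x_1\in H$.

*Iterative step:* For $k\ge1$ proceed as follows.

**Step 1:** Compute
$$u_k=\sigma_kx_0+(1-\sigma_k)x_k+\sum_{i=1}^ma_{k,i}d_{k+1-i},\qquad u_k'=\sigma_kx_0+(1-\sigma_k)x_k+\sum_{i=1}^mb_{k,i}d_{k+1-i}.$$

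**Step 2:** $y_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(u_k,y)+\frac12\|y-u_k\|^2\}$.

**Step 3:** $z_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(y_k,y)+\frac12\|y-u_k\|^2\}$.

**Step 4:** Take $w_k\in\partial_2f_1(z_k,z_k)$ and set $x_{k+1}=u_k'+\tau_k(z_k-u_k-\alpha_k\gamma w_k)$. With $\chi_k=f_2(u_k,z_k)-f_2(u_k,y_k)-f_2(y_k,z_k)$, update
$$\lambda_{k+1}=\begin{cases}\min\Big\{\dfrac{\mu(\|u_k-y_k\|^2+\|z_k-y_k\|^2)}{2\chi_k},\ \lambda_k+\psi_k\Big\},&\chi_k>0,\\ \lambda_k+\psi_k,&\text{otherwise.}\end{cases} \tag{3.2}$$

Algorithm 1.1 is the case $m=1$, $a_{k,1}=b_{k,1}=\vartheta_k$, $\tau_k=\tau$. The rule (3.2) is the one used in [3]; see also [13].

We now record some consequences of (B3) and (B4). The gains are bounded. For a sequence with $\delta_1=0$, superposition gives $\|d_l\|\le K\sum_{k<l}q^{l-k}\|\xi_k\|$. By Young's convolution inequality and (3.1), such a sequence satisfies
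$$c\sum_l\|d_l\|^2\le\sum_kt_k\|\xi_k\|^2\le K\sum_l\|d_l\|^2. \tag{3.3}$$
The real sequence that jumps from $0$ to $1$ at index $k+1$ has the inputs $\xi_k=1$ and $\xi_{k+i}=-b_{k+i,i}$. Its limit is $1$, so
$$t_k=1+\sum_{i=1}^mb_{k+i,i}\,t_{k+i}. \tag{3.4}$$
Consequently, for any sequence,
$$s_k:=x_k+\sum_{i=1}^m\sum_{l=k}^{k+i-1}t_lb_{l,i}d_{l+1-i}\qquad\text{satisfies}\qquad s_{k+1}=s_k+t_k\xi_k. \tag{3.5}$$
Define
$$S_k=2\langle\xi_k,\hat u_k\rangle+\frac{2\kappa}\tau\|\xi_k\|^2,\qquad B_k=t_k\langle\xi_k,s_k+s_{k+1}-2\hat u_k\rangle.$$
Then $B_k$ is a quadratic form in $d_{k+1-m},\dots,d_{k+1}$ with bounded coefficients, and (3.5) gives
$$t_kS_k=\|s_{k+1}\|^2-\|s_k\|^2+\frac{2\kappa}\tau t_k\|\xi_k\|^2-B_k. \tag{3.6}$$
The number that governs convergence is
$$\Lambda=\lim_{n\to\infty}\ \sup\ \frac{-2\sum_kt_k\xi_k\hat u_k}{\sum_kt_k\xi_k^2}, \tag{3.7}$$
where the supremum is over nonzero real sequences $\{x_k\}$ with finite support in $[n,\infty)$. It depends only on the arrays.

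The numerator in (3.7) equals $\sum_kB_k$. The sequences $\{d_l\}$ that occur are exactly the nonzero ones with finite support in $[n,\infty)$ and zero sum, and these are dense in $\ell^2([n,\infty))$. By (3.3), $\Lambda$ is therefore finite and
$$\Lambda=\lim_{n\to\infty}\ \sup\Big\{\frac{\sum_kB_k}{\sum_kt_k\xi_k^2}:\ d\ne0\text{ real, with finite support in }[n,\infty)\Big\}. \tag{3.8}$$

**Lemma 3.2.** *Let Conditions A hold, and put $e_k=z_k-u_k$ in Algorithm 3.1.*

*(i) There are numbers $\kappa_k$ with $\sum|\kappa_k-\kappa|<\infty$ such that $\langle e_k,u_k-\bar x\rangle\le-\kappa_k\|e_k\|^2$ for all large $k$.*

*(ii) If $z_k\rightharpoonup x^*$ and $e_k\to0$ along a subsequence, then $x^*\in\Gamma$.*

*Proof.* By A5 and (3.2), $\lambda_k\ge\min\{\lambda_1,\mu/(2\max\{L_1,L_2\})\}$. Since $\lambda_{k+1}\le\lambda_k+\psi_k$, the sequence $\{\lambda_k\}$ has bounded variation. So $\mu_k=\mu\lambda_k/\lambda_{k+1}$ satisfies $\sum|\mu_k-\mu|<\infty$. For large $k$ we have $\mu_k<1$, and we define $r_k$ and $\kappa_k$ from $\mu_k$ as in (1.3). Then $\sum|\kappa_k-\kappa|<\infty$.

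Write $p=y_k-u_k$, $p'=z_k-y_k$ and $\Sigma=\|p\|^2+\|p'\|^2$. Apply Lemma 2.1 to Step 2 at the point $z_k$, and to Step 3 at a point $v\in C$. Adding the two inequalities and using (3.2), we obtain
$$\langle e_k,z_k-v\rangle-\langle p,p'\rangle\le\lambda_kf_2(y_k,v)+\lambda_k\chi_k\le\lambda_kf_2(y_k,v)+\frac{\mu_k}2\Sigma. \tag{3.9}$$
The choice $v=y_k$ gives $2\|p'\|^2\le\mu_k\Sigma$, that is, $\|p'\|\le r_k\|p\|$.

(i) Take $v=\bar x$ in (3.9). By A4 and $2\langle p,p'\rangle=\|e_k\|^2-\Sigma$,
$$2\langle e_k,u_k-\bar x\rangle\le-\|e_k\|^2-(1-\mu_k)\Sigma.$$
The function $(1+s)^2/(1+s^2)$ increases on $[0,1]$, so $\|e_k\|^2\le\frac{(1+r_k)^2}{1+r_k^2}\Sigma$. Also $1-\mu_k=\frac{1-r_k^2}{1+r_k^2}$. Hence $(1-\mu_k)\Sigma\ge\frac{1-r_k}{1+r_k}\|e_k\|^2$, which proves (i).

(ii) Since $(1-r_k)\|p\|\le\|e_k\|$, both $p$ and $p'$ tend to $0$ along the subsequence. Thus $y_k\rightharpoonup x^*\in C$, and (3.9) gives $\liminf f_2(y_k,v)\ge0$ for every $v\in C$. Under the first alternative of A6 this yields $x^*\in\Gamma$.

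Under the second alternative, weak lower semicontinuity of $f_2(v,\cdot)$ gives $f_2(v,x^*)\le0$ for all $v\in C$. Put $v_t=x^*+t(v-x^*)$ for $t\in(0,1)$. Convexity, and A5 at $(x^*,v_t,x^*)$, give
$$tf_2(x^*,v)\ge f_2(x^*,v_t)\ge-(L_1+L_2)t^2\|v-x^*\|^2.$$
Divide by $t$ and let $t\to0$. $\square$

**Definition 3.3.** The arrays are *$\tau$-dissipative* if there are $k_0$, $c>0$, $K$ and functions $V_k:H^{m+1}\to\mathbb R$ with the following property. For every sequence in $H$ and every $k\ge k_0$, the numbers $V_k=V_k(x_{k-m},\dots,x_k)$ satisfy
$$\big|V_k-\|x_k\|^2\big|\le K\delta_k(\|x_k\|+\delta_k), \tag{3.10}$$
$$V_{k+1}-V_k\le t_kS_k-cD_k. \tag{3.11}$$

Inequality (3.11) controls only a difference of order $m+1$, rather than $\|d_{k+1}\|$. This weak requirement is what allows equality in (1.4).

**Lemma 3.4.** *Let Conditions A and B hold, and let the arrays be $\tau$-dissipative. Then the sequence generated by Algorithm 3.1 converges strongly to $\bar x$.*

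*Proof.* After a translation we may assume that $\bar x=0$. All estimates are for large $k$. We first show that
$$\max_{0\le i\le m}\|x_{k-i}\|^2\le KV_k. \tag{3.12}$$
For this purpose only, continue $x_{k-m},\dots,x_k$ with zero inputs. By (B3), the continued sequence has a limit $x_\infty$, and $\|x_l-x_\infty\|\le K\delta_k$ for all $l\ge k-m$. By (3.10), $V_l\to\|x_\infty\|^2$. Summing (3.11) gives
$$V_k\ge\|x_\infty\|^2+c\sum_{l\ge k}D_l.$$
Lemma 2.2, applied to $x_l-x_\infty$ with a small $\epsilon$, gives $\delta_k^2\le\frac12\delta_k^2+K\sum_{l\ge k}D_l$. Thus $\|x_\infty\|^2+\delta_k^2\le KV_k$, and (3.12) follows.

Return to the iterates, and put $Z_k=1+V_k$ and $\omega_k=\tau_k\alpha_k$. By (3.12), Lemma 3.2(i) and A3, the vectors $x_k,u_k,e_k,z_k,w_k$ are all $O(\sqrt{Z_k})$. Steps 1 and 4 give
$$\hat u_k=u_k-\sigma_k(x_0-x_k),\qquad \xi_k=\tau_ke_k-\gamma\omega_kw_k+\sigma_k(x_0-x_k). \tag{3.13}$$
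Since $\sigma_k=o(\omega_k)$ and $\omega_k\to0$,
$$S_k=2\tau_k\Big(\langle e_k,u_k\rangle+\frac{\kappa\tau_k}\tau\|e_k\|^2\Big)-2\gamma\omega_k\Big\langle w_k,\ z_k+\Big(\frac{2\kappa\tau_k}\tau-1\Big)e_k\Big\rangle+o(\omega_k)Z_k.$$
The subgradient inequality and A2 give $-\langle w_k,z_k\rangle\le f_1(z_k,0)\le-f_1(0,z_k)-\beta\|z_k\|^2$. By Lemma 3.2(i), there is a summable sequence $\eta_k\ge0$ such that
$$S_k\le\eta_kZ_k+2\gamma\omega_kJ_k, \tag{3.14}$$
where
$$J_k=-\beta\|z_k\|^2-f_1(0,z_k)+\|w_k\|\|e_k\|-\frac{\kappa}{\gamma\alpha_k}\Big(1-\frac{\tau_k}\tau\Big)\|e_k\|^2+o(1)Z_k.$$
A subgradient of $f_1(0,\cdot)$ at $0$ shows that $-f_1(0,z)\le K\|z\|$. So $J_k\le KZ_k$, and (3.11) yields
$$Z_{k+1}+cD_k\le(1+o(1))Z_k. \tag{3.15}$$

We claim that for every $\epsilon>0$ there is $K_\epsilon$ such that, for all large $k$,
$$-f_1(0,z_k)\le\epsilon(1+\|z_k\|^2)+K_\epsilon\|e_k\|^2. \tag{3.16}$$
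Otherwise there are $k_j\to\infty$ with
$$K\|z_{k_j}\|\ge-f_1(0,z_{k_j})>\epsilon(1+\|z_{k_j}\|^2)+j\|e_{k_j}\|^2.$$
Then $\{z_{k_j}\}$ is bounded and $e_{k_j}\to0$. A weak cluster point $x^*$ lies in $\Gamma$ by Lemma 3.2(ii), and $f_1(0,x^*)\le-\epsilon$ by weak lower semicontinuity. This contradicts (1.2) and proves (3.16).

By (3.10) and Step 1, there is $c_1>0$ with
$$c_1V_k\le\beta\|z_k\|^2+K(\|e_k\|^2+\delta_k^2)+o(1)Z_k.$$
Combine this with (3.16) and with Young's inequality for $\|w_k\|\|e_k\|$. For every $\epsilon>0$ we obtain, with a new $K_\epsilon$,
$$J_k\le-c_1V_k+\epsilon Z_k+K_\epsilon\delta_k^2+\Big[K_\epsilon-\frac{\kappa}{\gamma\alpha_k}\Big(1-\frac{\tau_k}\tau\Big)\Big]\|e_k\|^2.$$
If $\tau_k\le\tau/2$, the square bracket is negative for large $k$. If $\tau_k>\tau/2$, then (3.1) and (3.13) give $\|e_k\|^2\le K(\delta_k^2+\delta_{k+1}^2)+o(1)Z_k$. In both cases,
$$J_k\le-c_1V_k+2\epsilon Z_k+K_\epsilon'(\delta_k^2+\delta_{k+1}^2).$$

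For each fixed $N$ and all large $k$, (3.12) and (3.15) give $\max_{k-m\le l\le k+N}\|x_l\|^2\le KZ_k$, with $K$ independent of $N$. Lemma 2.2 therefore provides $N$ and $K_\epsilon''$ such that
$$J_k\le-c_1V_k+3\epsilon Z_k+K_\epsilon''\sum_{l=k}^{k+N}D_l.$$
Insert this into (3.14) and (3.11). Lemma 2.3 then applies with $G_k=cD_k$, and with $2\gamma c_1t_k\omega_k$ and $t_k\eta_k$ in place of $\omega_k$ and $\eta_k$. Hence $V_k\to0$, and $x_k\to0$ by (3.12). $\square$

**Lemma 3.5.** *If (B3) and (B4) hold and $\tau\Lambda<2\kappa$, then the arrays are $\tau$-dissipative.*

*Proof.* Put $Q_k=\frac{2\kappa}\tau t_k\|\xi_k\|^2-B_k-cD_k$. This is a quadratic form in $d_{k+1-m},\dots,d_{k+1}$ with bounded coefficients. By (3.3) and (3.8), we can choose $c>0$ and $n\ge2$ so that $\sum_kQ_k\ge0$ for every real $d$ with finite support in $[n,\infty)$. Expansion in an orthonormal basis extends this to $H$-valued $d$.

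For $k\ge n+m$, let $W_k$ be the infimum of $\sum_{l<k}Q_l$ over all $d$ that vanish before $n$ and have prescribed values $d_{k+1-m},\dots,d_k$. Taking all earlier terms equal to zero shows that $W_k\le K\delta_k^2$. Extending any competitor by zeros after index $k$ shows that
$$\sum_{l<k}Q_l\ge-\sum_{l\ge k}Q_l\ge-K\delta_k^2.$$
Thus $|W_k|\le K\delta_k^2$. Appending $d_{k+1}$ to a competitor gives $W_{k+1}\le W_k+Q_k$.

Now set $V_k=\|s_k\|^2+W_k$. Then (3.10) follows from $\|s_k-x_k\|\le K\delta_k$, and (3.11) follows from (3.6). $\square$

For numbers $\vartheta_1,\dots,\vartheta_m\ge0$ with $\Theta=\sum_i\vartheta_i\in(0,1)$, put $M=\sum_ii\vartheta_i$ and
$$\Lambda_0=\frac{(1-\Theta)(1-2\Theta)+2M}{(1-\Theta)^2}=1+\frac{\Theta^2+2M-\Theta}{(1-\Theta)^2}. \tag{3.17}$$
Inequality (1.4) says that $\tau\Lambda_0\le2\kappa$.

**Lemma 3.6.** *If $a_{k,i}=b_{k,i}\in[0,\vartheta_i]$ for all $k,i$, and $\tau\Lambda_0\le2\kappa$, then the arrays are $\tau$-dissipative, provided $\vartheta_m>0$.*

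*Proof.* Conditions (B3) and (B4) hold, and (3.4) gives $1\le t_k\le1/(1-\Theta)$. Put $\nu=2\kappa/\tau-1$ and $\rho=\nu(1-\Theta)$. By (3.17),
$$0<\Theta^2+2M-\Theta\le\rho(1-\Theta). \tag{3.18}$$
Fix $k$, and write $h_l=\|x_l\|^2$, $\theta_i=b_{k,i}$ and $v_i=d_{k+1-i}$. Since $x_{k+1}=\hat u_k+\xi_k$,
$$S_k=h_{k+1}-\|\hat u_k\|^2+\nu\|\xi_k\|^2.$$

From $x_k=x_{k+1-i}+\sum_{1\le j<i}v_j$ we obtain
$$2\langle v_i,x_k\rangle=h_{k+1-i}-h_{k-i}+i\|v_i\|^2+\sum_{1\le j<i}\big(\|v_j\|^2-\|v_i-v_j\|^2\big).$$
Also $\|\sum_i\theta_iv_i\|^2\le\Theta\sum_i\theta_i\|v_i\|^2$. With $A_i=(\Theta+i)\|v_i\|^2+\sum_{1\le j<i}\|v_j\|^2$, it follows that
$$\|\hat u_k\|^2\le h_k+\sum_{i=1}^m\theta_i(h_{k+1-i}-h_{k-i}+A_i)-\theta_m\sum_{1\le j<m}\|v_m-v_j\|^2. \tag{3.19}$$

The vector $v_0$ is the mean of $v_1,\dots,v_m$, $0$ and $\xi_k/(1-\Theta)$, with weights $\theta_1,\dots,\theta_m$, $\Theta-\sum_i\theta_i$ and $1-\Theta$. Keeping two terms of the variance gives
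$$\frac{\|\xi_k\|^2}{1-\Theta}+\sum_{i=1}^m\theta_i\|v_i\|^2-\|v_0\|^2\ge\theta_m\|v_m-v_0\|^2+(\vartheta_m-\theta_m)\|v_0\|^2. \tag{3.20}$$
Let $g_l=h_l-h_{l-1}+\rho\|d_l\|^2$. By (3.19) and (3.20),
$$\begin{aligned}S_k\ge{}&g_{k+1}-\sum_i\theta_ig_{k+1-i}-\sum_i\vartheta_iA_i\\&+\theta_m\Big[\rho\|v_m-v_0\|^2+\sum_{1\le j<m}\|v_m-v_j\|^2\Big]+(\vartheta_m-\theta_m)\big[\rho\|v_0\|^2+A_m\big].\end{aligned}$$
The number $D_k$ is the squared norm of a fixed linear combination of $v_0,\dots,v_m$ whose coefficients sum to zero. So each square bracket is at least a fixed positive multiple of $D_k$. Write $\sum_i\vartheta_iA_i=\sum_{j=1}^m\pi_j\|v_j\|^2$. Then $\pi_j\ge0$ and $\sum_j\pi_j=\Theta^2+2M-\Theta$. Since $\vartheta_m>0$, we have shown that
$$S_k\ge g_{k+1}-\sum_ib_{k,i}g_{k+1-i}-\sum_j\pi_j\|d_{k+1-j}\|^2+cD_k. \tag{3.21}$$

Define $V_k=h_k+W_k+W_k'$, where
$$W_k=\sum_{i=1}^m\sum_{l=k}^{k+i-1}t_lb_{l,i}g_{l+1-i},\qquad W_k'=\frac1{1-\Theta}\sum_{j=1}^m\pi_j\sum_{l=k+1-j}^k\|d_l\|^2.$$
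Both sums involve only $x_{k-m},\dots,x_k$ and are bounded by $K\delta_k(\|x_k\|+\delta_k)$, so (3.10) holds. By (3.4), (3.18) and $t_k\le1/(1-\Theta)$,
$$W_{k+1}-W_k=(t_k-1)g_{k+1}-t_k\sum_ib_{k,i}g_{k+1-i},$$
$$W_{k+1}'-W_k'\le\rho\|d_{k+1}\|^2-t_k\sum_j\pi_j\|d_{k+1-j}\|^2.$$
Adding $h_{k+1}-h_k$ and using (3.21), we get $V_{k+1}-V_k\le t_k(S_k-cD_k)$. This implies (3.11). $\square$

The next lemma turns a prescribed sequence into a run of the algorithm. Call $F:H\to H$ *regular* if it is Lipschitz, maps weakly convergent sequences to norm convergent ones, vanishes exactly at $0$, and satisfies $\langle F(x),x\rangle\ge0$ for all $x$. For regular $F$ and $\beta>0$, consider
$$C=H,\qquad f_1(x,y)=\beta\langle x,y-x\rangle,\qquad f_2(x,y)=\langle F(x),y-x\rangle. \tag{3.22}$$
Here $\Gamma=\{0\}$ and $\bar x=0$. These bifunctions satisfy Conditions A, and also all ten conditions imposed on the bifunctions in [3].

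**Lemma 3.7.** *Let $\tau_k=\tau$ and $\gamma\beta<1$. Given any sequence $\{x_k\}$, define $u_k$ by Step 1, and let $z_k$ be the unique point for which the formula for $x_{k+1}$ in Step 4 holds with $w_k=\beta z_k$. Let $y_k$ satisfy $0<\|z_k-y_k\|\le r\|u_k-y_k\|$. Then there are numbers $\lambda_k\in[\lambda_1,\lambda_1+\sum_j\psi_j]$ such that, whenever*
$$\lambda_kF(u_k)=u_k-y_k,\qquad\lambda_kF(y_k)=u_k-z_k\qquad(k\ge1), \tag{3.23}$$
*Algorithm 3.1, applied to (3.22) from $x_{1-m},\dots,x_1$, generates $\{x_k\}$.*

*Proof.* Define
$$\lambda_{k+1}=\min\Big\{\lambda_k\frac{\mu(\|u_k-y_k\|^2+\|z_k-y_k\|^2)}{2\|z_k-y_k\|^2},\ \lambda_k+\psi_k\Big\}.$$
Since $\mu(1+r^2)=2r^2$, we have $\lambda_k\le\lambda_{k+1}\le\lambda_k+\psi_k$. Under (3.23), Steps 2 and 3 return $y_k$ and $z_k$, and
$$\chi_k=\langle F(u_k)-F(y_k),z_k-y_k\rangle=\|z_k-y_k\|^2/\lambda_k.$$
So (3.2) returns $\lambda_{k+1}$, and the result follows by induction. $\square$

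We call $u_k$ and $y_k$ the *nodes of time $k$*, and write $F_P$ for the value that (3.23) prescribes at a node $P$. We shall use the fact that a sum of $K$-Lipschitz maps with pairwise disjoint supports is $2K$-Lipschitz.

**Theorem 3.8.** *Let the arrays satisfy (B3) and (B4), and let $\Lambda$ be given by (3.7). Fix $\mu,\gamma,\lambda_1$ and $\{\psi_k\}$ as in Algorithm 3.1.*

*(i) Suppose that $\tau\Lambda<2\kappa$. Under Conditions A, (B1) and (B2), every sequence generated by Algorithm 3.1 converges strongly to the solution $\bar x$ of (1.2).*

*(ii) Suppose that $\tau\Lambda>2\kappa$ and $\inf_k|1+a_{k,1}|>0$. Take $\tau_k=\tau$ and $\sigma_k=0$. Then there are a sequence $\{\alpha_k\}$ satisfying (B1), a problem (3.22) with regular $F$ on a separable Hilbert space, and initial points for which $\|x_k\|\to\infty$.*

*Proof.* Part (i) follows from Lemmas 3.4 and 3.5.

For (ii), fix $\kappa'$ with $\kappa<\kappa'<\min\{1,\tau\Lambda/2\}$. Let $S_k'$ denote $S_k$ with $\kappa'$ in place of $\kappa$. We construct a sequence $x=(x^{(1)},x^{(2)},x^{(3)})$ in $H=\mathbb R\oplus\ell^2\oplus\mathbb R$. The first component produces the instability, the second separates the nodes, and the third tends to infinity. Note that $S_k'$ is additive over the components.

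*Step 1: the first component.* Put $\mathcal Q(d)=\sum_k(\frac{2\kappa'}\tau t_k\xi_k^2-B_k)$. By (3.3) and (3.8), there is $c>0$ such that $\mathcal Q(d)\le-2c\sum d_l^2$ for nonzero finitely supported sequences $d$ located arbitrarily far to the right.

The matrix of $\mathcal Q$ has bounded entries, which vanish at distance more than $m$ from the diagonal. Cut the integers into intervals of length $L$. A pair of indices at distance at most $m$ is separated by at most $m$ of the $L$ possible partitions. So, for one of the partitions, the terms of $\mathcal Q(d)$ that link different intervals have total absolute value at most $(K/L)\sum d_l^2$. Fix $L\ge K/c$. Then some nonzero restriction $d'$ of $d$ to one interval satisfies $\mathcal Q(d')\le-c\sum(d_l')^2$.

A suitable linear combination of two such restrictions, with supports more than $m$ apart, satisfies $\sum d_l=0$, $\sum d_l^2=1$ and $\mathcal Q(d)\le-c$. Its partial sums form a finitely supported sequence, which we call a *pulse*. A pulse has at most $2L$ nonzero increments and is bounded by $\sqrt{2L}$. By (3.6), it satisfies $\sum_kt_kS_k'\le-c$.

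Let $x^{(1)}$ be the sum of infinitely many pulses, each starting more than $m+2$ indices after the previous one ends. Let $I$ be the set of indices of its nonzero increments, and put
$$\varepsilon_k=2^{-\operatorname{dist}(k,I)},\qquad\Sigma_k=\sum_{l=1}^k\varepsilon_l^2.$$
Then $\Sigma_k\to\infty$ and $\frac12\le\varepsilon_{k+1}/\varepsilon_k\le2$. The input of $x^{(1)}$ vanishes unless $\operatorname{dist}(k,I)\le m$. Hence this input is $O(\varepsilon_k)$, and $S_k'(x^{(1)})=O(\varepsilon_k^2)$.

If $n$ pulses have started by time $k$, then $\Sigma_k\le K(1+n)$ and $\sum_{l\le k}t_lS_l'(x^{(1)})\le K-cn$. Therefore, with new constants,
$$\sum_{l\le k}t_lS_l'(x^{(1)})\le K-c\Sigma_k. \tag{3.24}$$

*Step 2: the other two components.* Let $x^{(2)}$ have zero initial points, and let its input at time $k$ be $\nu\varepsilon_k$ times the $k$-th unit vector of $\ell^2$. This input is orthogonal to the corresponding $\hat u_k$, so $S_k'(x^{(2)})=\frac{2\kappa'}\tau\nu^2\varepsilon_k^2$. Put
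$$N_k=S_k'(x^{(1)})+S_k'(x^{(2)})+2\nu^2\varepsilon_k^2=O(\varepsilon_k^2).$$
By (3.24), we can fix $\nu>0$ so small that $\sum_{l\le k}t_lN_l\le K-c\Sigma_k$, with a smaller $c$.

For large $R$, define $R_k>0$ by $R_k^2=R^2-\sum_{l<k}t_lN_l$. Then $R_k\ge R/2$, $R_k\to\infty$ and $R_k^2\le R^2+K\Sigma_k$. Let $x^{(3)}$ have all its initial points equal to $R$, and give it the inputs
$$\frac{R_{k+1}-R_k}{t_k}=-\frac{N_k}{R_k+R_{k+1}}=O(\varepsilon_k^2/R).$$
For this component, (3.5) gives $s_k=R_k$, and (B3) shows that the increments are $O(1/R)$. Thus both $x_k^{(3)}$ and its $\hat u_k$ equal $R_k+O(1/R)$, with constants independent of $R$. It follows that $S_k'(x^{(3)})=-N_k+O(\varepsilon_k^2/R^2)$.

Fix $R$ large. The full sequence $x$ then satisfies $\|x_k\|\to\infty$ and, since $u_k=\hat u_k$,
$$S_k'\le-\nu^2\varepsilon_k^2,\qquad\|\xi_k\|\le K\varepsilon_k,\qquad\|u_k\|^2\le K(1+\Sigma_k). \tag{3.25}$$

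*Step 3: the nodes.* Put $\alpha_k=\varepsilon_k^2/(1+\Sigma_k)$. Then $\alpha_k\to0$ and $\prod_{l\le k}(1-\alpha_l)=1/(1+\Sigma_k)\to0$, so (B1) holds. For $0<\beta\le1/(2\gamma)$, the point $z_k$ of Lemma 3.7 is
$$z_k=g_k(u_k+\xi_k/\tau),\qquad g_k=(1-\gamma\beta\alpha_k)^{-1}\ge1.$$
Thus $e_k=z_k-u_k$ satisfies $\|e_k-\xi_k/\tau\|\le K\beta\varepsilon_k^2/\sqrt{1+\Sigma_k}$, with $K$ independent of $\beta$. By (3.25), we can fix $\beta$ so small that
$$\langle e_k,u_k\rangle+\kappa'\|e_k\|^2\le\frac{S_k'}{2\tau}+K\beta\varepsilon_k^2\le-c\varepsilon_k^2. \tag{3.26}$$
Choose $\theta_k\in\{\kappa,\kappa'\}$ with
$$\big|\theta_kg_k/\tau-(1+a_{k+1,1})\big|\ge\frac{\kappa'-\kappa}{2\tau}, \tag{3.27}$$
and set $y_k=u_k+\theta_ke_k$. Then $\|z_k-y_k\|/\|u_k-y_k\|=1/\theta_k-1\in(0,r]$, so Lemma 3.7 applies. By (3.25) and (3.26), every node $P$ of time $k$ satisfies
$$\|F_P\|\le K\varepsilon_k,\qquad\langle F_P,P\rangle\ge c\varepsilon_k^2. \tag{3.28}$$
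Both $P$ and $F_P$ lie in $H_k=\mathbb R\oplus\mathbb R^k\oplus\mathbb R$.

Let $P$, of time $k$, precede $P'$, of time $j$, in the list $u_1,y_1,u_2,y_2,\dots$. We claim that
$$\|P-P'\|\ge c\max\{\varepsilon_k,\varepsilon_j\}. \tag{3.29}$$
We compare coordinates in $\ell^2$.

- If $P'=y_j$, its $j$-th coordinate is $\nu\varepsilon_j\theta_jg_j/\tau$, and that of $P$ is $0$.
- If $P'=u_j$, its $(j-1)$-th coordinate is $\nu\varepsilon_{j-1}(1+a_{j,1})$. That of $P$ is $0$ unless $P=y_{j-1}$, in which case (3.27) applies.

So always $\|P-P'\|\ge c\varepsilon_j$. For any fixed $N$, this gives (3.29) when $j\le k+N$. If $j>k+N$, the $(k+1)$-th coordinate of $P$ is $0$. That of $u_j$ is $\nu\varepsilon_{k+1}(t_{k+1}+O(q^N))$, and that of $y_j$ is the same number times a factor at least $1$. Taking $N$ large and using (B4) proves (3.29).

*Step 4: the operator.* The last components of the nodes tend to infinity. So for each node $P$ there is a largest time $n$ of a node whose last component is within $1$ of that of $P$. Let $\Pi_P$ be the orthogonal projection onto $H_n$, and put $\rho_P(x)=\|\Pi_P(x-P)\|$. For $P$ of time $k$ and a constant $\eta\in(0,1/2)$, let
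$$\phi_P(x)=\max\Big\{0,\ 1-\frac{\rho_P(x)}{\eta\varepsilon_k}\Big\}.$$

Suppose that the supports of $\phi_P$ and $\phi_{P'}$ meet. Then the last components of $P$ and $P'$ differ by less than $1$, so both nodes lie in the ranges of both projections. Applying the smaller projection gives $\|P-P'\|\le\eta(\varepsilon_k+\varepsilon_j)$. By (3.29), the supports are therefore pairwise disjoint when $\eta$ is small. By (3.28), for small $\eta$ we also have
$$\langle F_P,x\rangle\ge\langle F_P,P\rangle-\|F_P\|\rho_P(x)>0\qquad\text{on the support of }\phi_P. \tag{3.30}$$

Take a compact linear operator $G$ on $H$ with $\langle Gx,x\rangle>0$ for $x\ne0$, and define
$$F(x)=\sum_P\phi_P(x)F_P+\min\Big\{1,\inf_P\rho_P(x)\Big\}\frac{Gx}{1+\|Gx\|}.$$
Then $F(P)=F_P$ at every node. The maps $\phi_PF_P$ have a common Lipschitz constant by (3.28), and the last term is a product of bounded Lipschitz maps. So $F$ is Lipschitz.

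On a bounded set, all but finitely many $\rho_P$ are at least $1$. Each $\Pi_P$ has finite rank and $G$ is compact, so $F$ maps weakly convergent sequences to norm convergent ones. By (3.30), $0$ lies in none of the supports, so $F(0)=0$. If $x\ne0$, then either $\inf_P\rho_P(x)>0$ or some $\phi_P(x)$ equals $1$. In both cases $\langle F(x),x\rangle>0$. Thus $F$ is regular, and Lemma 3.7 completes the proof. $\square$

**Theorem 3.9.** *Let $\vartheta_1,\dots,\vartheta_m\ge0$ with $0<\sum_i\vartheta_i<1$, and let $\Lambda_0$ be given by (3.17). Fix $\mu,\gamma,\lambda_1$ and $\{\psi_k\}$ as in Algorithm 3.1.*

*(i) Suppose that $\tau\Lambda_0\le2\kappa$, and let $a_{k,i}=b_{k,i}\in[0,\vartheta_i]$ be arbitrary. Under Conditions A, (B1) and (B2), every sequence generated by Algorithm 3.1 converges strongly to $\bar x$.*

*(ii) Suppose that $\tau\Lambda_0>2\kappa$, and take $a_{k,i}=b_{k,i}=\vartheta_i$ and $\tau_k=\tau$. There is $\sigma_*>0$ with the following property. For all $\{\alpha_k\}\subset(0,1)$ and $\{\sigma_k\}\subset[0,\sigma_*]$, there are a problem (3.22) in $\mathbb R^2$, with $F$ regular and $f_2$ pseudomonotone, and initial points for which $\|x_k\|$ grows geometrically.*

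*Proof.* For (i), we decrease $m$ if necessary so that $\vartheta_m>0$, and apply Lemmas 3.4 and 3.6.

For (ii), identify $\mathbb R^2$ with $\mathbb C$, and write $\mathrm i$ for the imaginary unit. For $x_k=\zeta^k$ we have $\xi_k=E\zeta^k$ and $\hat u_k=U\zeta^k$, where
$$E=(\zeta-1)\Big(1-\sum_j\vartheta_j\zeta^{-j}\Big),\qquad U=\zeta-E.$$
With $\zeta=e^\ell$, expansion at $\ell=0$ gives
$$\frac UE=\frac1{(1-\Theta)\ell}+\frac1{2(1-\Theta)}-\frac M{(1-\Theta)^2}-1+O(\ell)=\frac1{(1-\Theta)\ell}-\frac{\Lambda_0}2+O(\ell). \tag{3.31}$$

Choose $\kappa'$ with $\kappa<\kappa'<\min\{1,\tau\Lambda_0/2\}$ such that $n_*=\kappa'(1-\Theta)/\tau$ is not an integer. For small $s>0$, put $p=s(s+\mathrm i)/\kappa'$. By the inverse function theorem, the equation $E/(\tau U)=-p$ has a solution $\ell\sim-\mathrm is/n_*$. Since $\operatorname{Re}(1/p)=\kappa'/(1+s^2)$, (3.31) gives
$$\operatorname{Re}\frac1{(1-\Theta)\ell}\longrightarrow\frac{\Lambda_0}2-\frac{\kappa'}\tau>0\qquad(s\to0).$$
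So $\operatorname{Re}\ell$ is positive and of exact order $s^2$.

Suppose that $1-\mathrm is=\zeta^n$ for integers $n=n(s)$ along a sequence $s\to0$. Comparing moduli shows that $n$ is bounded. Comparing arguments then gives $n\to n_*$, which is impossible. Also $|p-\mathrm is|/s\to1/\kappa'-1\in(0,r)$. We can therefore fix $s$ so that
$$|\zeta|>1,\qquad1-\mathrm is\notin\{\zeta^n:n\in\mathbb Z\},\qquad0<|p-\mathrm is|<rs. \tag{3.32}$$

Take $x_k=\zeta^k$, and define $u_k$ and $z_k$ as in Lemma 3.7. As $\beta$ and $\sigma_*$ tend to $0$, we have $u_k/(U\zeta^k)\to1$ and $p_k:=1-z_k/u_k\to p$. The convergence is uniform in $k$ and in the control sequences. Put
$$h_k=\operatorname{Re}p_k/\operatorname{Im}p_k,\qquad h_k'=\operatorname{Im}p_k,\qquad y_k=(1-\mathrm ih_k)u_k.$$
Then $u_k-y_k=\mathrm ih_ku_k$ and $u_k-z_k=\mathrm ih_k'y_k$, with $h_k$ close to $s$ and $h_k'$ close to $s/\kappa'$. By (3.32), for small $\beta$ and $\sigma_*$:

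- Lemma 3.7 applies;
- $F_P=\mathrm i\varrho_PP$ at every node, where the numbers $\varrho_P$ lie in a compact subset of $(0,\infty)$;
- distinct nodes satisfy $|P-P'|\ge c\max\{|P|,|P'|\}$.

The last property holds because the ratios of distinct points among $\zeta^k$ and $(1-\mathrm is)\zeta^k$ stay away from $1$.

Choose $\eta\in(0,1)$ so that the closed discs with centres $P$ and radii $\eta|P|$ are disjoint. Define
$$F(x)=\mathrm i\varrho(x)x,\qquad\varrho(x)=1+\sum_P(\varrho_P-1)\max\Big\{0,\ 1-\frac{|x-P|}{\eta|P|}\Big\}>0.$$
The map $F(x)-\mathrm ix$ is a sum of uniformly Lipschitz maps with disjoint supports. Hence $F$ is regular, and it satisfies (3.23). Finally, $f_2(x,y)=\varrho(x)\langle\mathrm ix,y\rangle$, so $f_2(x,y)\ge0$ implies $f_2(y,x)\le0$. By Lemma 3.7, the algorithm generates $x_k=\zeta^k$. $\square$

**Remark 3.10.** For $m=1$ and $\vartheta_1=1/3$ we have $\Lambda_0=2$, so (1.4) reads $\tau\le\kappa$. Since $\kappa>1/2$, Theorem 3.9(i) contains [3, Theorem 3.6]. Since it holds for every array within the stated bounds, the coefficients may also be chosen during the run, for example by a restart rule.

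## 4. EXAMPLES

We evaluate the thresholds exactly in three cases.

**Example 4.1.** Let $m=1$ and $\mu=2/5$, so that $\kappa=2/3$. By Theorem 3.9, the largest $\tau$ that guarantees convergence of Algorithm 1.1 for all inertial sequences in $[0,\vartheta]$ is as follows.

| $\vartheta$ | $1/10$ | $1/5$ | $1/3$ | $1/2$ | $9/10$ |
|---|---|---|---|---|---|
| Largest $\tau$ | $27/23$ | $32/33$ | $2/3$ | $1/3$ | $1/129$ |
| Bound in [3] (nondecreasing inertia) | $1/2$ | $1/2$ | not covered | not covered | not covered |

**Example 4.2.** Let $a_{k,j}=a_j$ and $b_{k,j}=b_j$ be constants of any sign, with $\sum_j|b_j|<1$. Put
$$U(\zeta)=1+(\zeta-1)\sum_ja_j\zeta^{-j},\qquad E(\zeta)=(\zeta-1)\Big(1-\sum_jb_j\zeta^{-j}\Big).$$
The gains are constant, so Parseval's identity turns (3.7) into
$$\Lambda=\sup_{|\zeta|=1,\ \zeta\ne1}\Big(-2\operatorname{Re}\frac{U(\zeta)}{E(\zeta)}\Big).$$
For $a=b=(1/2,-1/8)$ we have $U=\zeta-E$. With $t=\operatorname{Re}\zeta$,
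$$\operatorname{Re}\frac E\zeta=(1-t)\Big(\frac38-\frac34t+\frac12t^2\Big)\ge\frac3{32}(1-t),\qquad|E|^2\le K(1-t).$$
Hence $\Lambda<2$, and $\tau=\kappa$ is admissible. Without the second coefficient, the threshold is $\kappa/2$.

**Example 4.3.** Let $m=1$, and let $a_{k,1}=b_{k,1}=\theta_k\ge0$ be bounded, with $\theta_k\theta_{k+1}=0$ for all $k$. This includes alternated inertia, and $\theta_k$ may exceed $1$. Conditions (B3) and (B4) hold, with $t_k=1+\theta_{k+1}$.

Here $s_k=x_k+\theta_kd_k=\hat u_k$, so $B_k=t_k^2\xi_k^2$. Every finitely supported input produces a finitely supported $d$. Thus (3.8) gives $\Lambda=1+\limsup\theta_k$, and the critical relaxation is
$$\frac{2\kappa}{1+\limsup\theta_k},$$
however rarely the inertial steps are taken.

## 5. CONCLUSION

Under Conditions A and B, Algorithm 3.1 converges strongly when $\tau\Lambda<2\kappa$. When $\tau\Lambda>2\kappa$ and $\inf_k|1+a_{k,1}|>0$, no such guarantee is possible. For a single extrapolation with coefficients ranging over intervals $[0,\vartheta_i]$, where $0<\sum_i\vartheta_i<1$, condition (1.4) is necessary and sufficient for a guarantee that covers all problems and all such coefficients. We have not decided the equality case $\tau\Lambda=2\kappa$ for general arrays, and we make no claim about rates of convergence.

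## REFERENCES

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3-11, 2001.

[2] H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Mathematical Programming*, 184:243-287, 2020.

[3] L. M. Ayuba, E. C. Mbah, F. U. Ogbuisi, and B. G. Akuchu. A strongly convergent self-adaptive inertial algorithm for bilevel equilibrium problems in Hilbert spaces. *Optimization Eruditorum*, accepted 2026.

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[5] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123-145, 1994.

[6] R. I. Boţ, M. Sedlmayer, and P. T. Vuong. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886.

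[7] P. L. Combettes and L. E. Glaudin. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM Journal on Optimization*, 27:2356-2380, 2017.

[8] G. Dahlquist. G-stability is equivalent to A-stability. *BIT*, 18:384-401, 1978.

[9] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho, and Th. M. Rassias. MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications. *Journal of Global Optimization*, 73:801-824, 2019.

[10] O. S. Iyiola and Y. Shehu. Convergence results of two-step inertial proximal point algorithm. *Applied Numerical Mathematics*, 182:57-75, 2022.

[11] L. O. Jolaoso, K. O. Aremu, and O. K. Oyewole. A self-adaptive inertial subgradient extragradient algorithm for solving bilevel equilibrium problems. *Rendiconti del Circolo Matematico di Palermo Series 2*, 72:3637-3658, 2023.

[12] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57-95, 2016.

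[13] H. Liu and J. Yang. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Computational Optimization and Applications*, 77:491-508, 2020.

[14] P.-E. Maingé. Regularized and inertial algorithms for common fixed points of nonlinear operators. *Journal of Mathematical Analysis and Applications*, 344:876-887, 2008.

[15] J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791.

[16] A. Moudafi. Proximal methods for a class of bilevel monotone equilibrium problems. *Journal of Global Optimization*, 47:287-292, 2010.

[17] Y. Shehu, C. Izuchukwu, J.-C. Yao, and X. Qin. Strongly convergent inertial extragradient type methods for equilibrium problems. *Applicable Analysis*, 102(8):2160-2188, 2023.

[18] J. C. Willems. Dissipative dynamical systems. Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321-351, 1972.

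[19] T. Yuying, B. V. Dinh, D. S. Kim, and S. Plubtieng. Extragradient subgradient methods for solving bilevel equilibrium problems. *Journal of Inequalities and Applications*, 2018:Article ID 327, 2018.
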